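# Posterior Propriety Can Be Undecidable in Linear Mixed Models with Non-Normal Random Effects

Claude

*Autonomous unpublished manuscript*

Key Words: Gibbs Sampling, Hilbert's Tenth Problem, Improper Priors, Mixed Models, Variance Components.

## Abstract

Hobert and Casella gave simple inequalities that guarantee a proper posterior in the normal linear mixed model with priors $(\sigma_i^2)^{-(a+1)}$ on the variance components. We show that exact, checkable conditions can cease to exist when only the distribution of the standardized random effects is changed. For rational designs and lattice distributions with all moments, we characterize propriety by a family of rank inequalities. For centered Poisson effects with a rational non-integer Poisson mean, and a common rational exponent $a<0$, propriety can be decided by an algorithm if and only if $a\le -1/2$. The boundary is the standard diffuse prior. Undecidability already occurs in one fixed one-way layout in which only the covariates vary and the normal model always has a proper posterior. For every rational $a<0$ it also occurs with a suitable unbounded density arbitrarily close to the normal in total variation.

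## 1. Introduction

A Gibbs sampler needs only its full conditional distributions, and these can be proper when the posterior is not. Hobert and Casella (1993, 1996) showed that the output may give no warning, so propriety has to be established separately. For the normal linear mixed model they reduced this task, in many cases exactly, to a few inequalities between ranks and prior exponents. Their 1993 report also treats Poisson and binomial hierarchies. Its final section suggests looking for conditions that cover the conditionally independent hierarchical models (CIHM's) of Kass and Steffey (1989) more generally.

This paper shows how soon such a program meets a barrier. Consider a one-way layout with class-level covariates $x_{ij}$, whose classes are divided into $r$ groups with separate variances:

$$
\begin{aligned}
Y_{ijk}\mid w,\beta,\sigma,\sigma_\varepsilon^2&\sim N(x_{ij}'\beta+\sigma_iw_{ij},\ \sigma_\varepsilon^2),\\
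w_{ij}&\ \text{iid}\ F,\\
\pi(\beta,\sigma_1^2,\dots,\sigma_r^2,\sigma_\varepsilon^2)&=(\sigma_\varepsilon^2)^{-(b+1)}\prod_{i=1}^r(\sigma_i^2)^{-(a+1)} .
\end{aligned}\tag{1.1}
$$

This is a CIHM, and for standard normal $F$ it is one of Hobert and Casella's models. Suppose instead that each effect is a centered count multiplied by an unknown scale, as in genetic models with finitely many loci of equal effect (Fernando, Stricker and Elston 1994). The covariance structure is the same and the full conditionals remain proper. Is there still a procedure that reads the design and reports whether the posterior exists?

For rational designs and exponents, the answers are as follows. The binomial and Poisson counts are assumed to have a rational non-integer mean.

| $F$ | $a\le-1/2$ | $-1/2<a<0$ |
|---|---|---|
| centered binomial | coNP-complete | coNP-complete |
| centered Poisson | decidable | undecidable |
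| normal, rounded to odd multiples of any $d>0$ | decidable | equivalent to Hilbert's tenth problem over $\mathbb Q$ |

The value $a=-1/2$ gives the flat prior on $\sigma_i$ recommended by Gelman (2006). Hilbert's tenth problem over $\mathbb Q$ has received a negative solution in recent preprints (OpenAI 2026; Bhargava and Burungale 2026), which makes the last entry undecidable as well. None of our theorems depends on those preprints. We also show that atoms are not essential: for each rational $a<0$ there is an absolutely continuous $F$ for which the question is undecidable.

Earlier extensions of Hobert and Casella's theorem have been positive. Sun, Tsutakawa and He (2001) allow more general priors and designs, and Román and Hobert (2012) obtain geometric ergodicity under slightly stronger conditions. Fernández, Osiewalski and Steel (1997) allow any random effects distribution, provided that its parameters have a proper prior. The closest work is that of Rubio (2014), who retains the power priors. He shows that the sufficient conditions for the normal model carry over to two-piece normal effects, under a condition on the skewness prior, and to densities bounded by a multiple of the normal density. All the designs in our undecidability proofs satisfy Hobert and Casella's sufficient conditions.

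Non-computability is known for conditioning in general computable distributions (Ackerman, Freer and Roy 2011) and for expectations of probabilistic programs with loops (Kaminski, Katoen and Matheja 2019). In those settings the model can carry out an arbitrary computation. Here the distributions are fixed and the input is a matrix of covariates. We know of no earlier undecidability result for posterior propriety in a linear mixed model.

Two of our methods have precedents. The multiscale integration behind Theorem 1 is a form of power counting (Weinberg 1960). The encoding of polynomial equations as rank conditions follows the idea of Buss, Frandsen and Shallit (1999). The additional difficulties here are that different columns of the matrix cannot share variables, that every subset of columns must be controlled, and that the prior dictates the critical rank.

Section 2 gives the exact criterion. Section 3 determines when it can be checked. Section 4 presents a design with sixteen observations whose posterior is proper exactly when one of its covariate values is prime. Section 5 concludes, and the longer proofs are in the Appendix.

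## 2. Mixed Models with General Random Effects

The general model is

$$
\mathbf Y=\mathbf X\beta+\sum_{i=1}^r\sigma_i\mathbf Z_iw_i+\varepsilon,\qquad \varepsilon\sim N(0,\sigma_\varepsilon^2\mathbf I). \tag{2.1}
$$

Here $\mathbf X$ is $N\times p$ of rank $p$, and $\mathbf Z_i$ is $N\times q_i$. Write $\mathbf Z=(\mathbf Z_1\cdots\mathbf Z_r)$ and $q=\sum q_i$. The $q$ coordinates of $w=(w_1,\dots,w_r)$ are iid $F$. The prior is flat in $\beta$ and has factors $(\sigma_i^2)^{-(a_i+1)}$ and $(\sigma_\varepsilon^2)^{-(b+1)}$.

We assume throughout that $\mathbf y$ is outside the column space of $(\mathbf X\ \mathbf Z)$. This holds almost surely when that matrix has rank less than $N$. The posterior is proper when the marginal density $m(\mathbf y)$ is finite. Rescaling $F$ multiplies $m(\mathbf y)$ by a constant, so we do not insist that $F$ have unit variance.

Suppose that $\mathbf Z$ has full column rank, $F$ has no atom at zero, all $a_i<0$, and $N+2b>0$. Then every full conditional is proper. Those of $\beta$ and $\sigma_\varepsilon^2$ are normal and inverted gamma. Those of $\sigma_i$ and $w_{ij}$ are their priors multiplied by a normal kernel.

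Put $\mathbf P=\mathbf I-\mathbf X(\mathbf X'\mathbf X)^{-1}\mathbf X'$ and $\alpha_i=-2a_i$, and write $\alpha(S)=\sum_{i\in S}\alpha_i$. Define an $N\times r$ matrix, a measure on $(0,\infty)^r$, and a volume by

$$
M(w)=(\mathbf P\mathbf Z_1w_1\ \cdots\ \mathbf P\mathbf Z_rw_r),\qquad
\mu(d\sigma)=\prod_i\sigma_i^{\alpha_i-1}d\sigma_i,\qquad
V(M)=\mu\{\sigma:\|M\sigma\|\le1\}.
$$

**Proposition 1.** *For any $F$, the posterior is proper if and only if $E\,V(M(w))<\infty$ and*

*(i) $a_i<0$ for all $i$,*

*(ii) $N+2\sum a_i+2b-p>0$.*

In particular, the answer does not depend on $\mathbf y$.

Let $M_S$ consist of the columns of $M$ indexed by a nonempty set $S\subset\{1,\dots,r\}$. Call $S$ *balanced* for $M$ if $M_Sz=0$ for some $z$ whose coordinates are all strictly positive. The scales in a balanced set can go to infinity together without changing the fit.

**Theorem 1.** *Let $\mathbf X$ and $\mathbf Z$ be rational. Suppose that $F$ has finite moments of all orders and that its support $\Lambda$ is contained in $d\mathbb Z$ for some $d>0$. The posterior is proper if and only if (i) and (ii) hold and*

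*(iii) $\operatorname{rank}M_S(w)>\alpha(S)$ for every $w\in\Lambda^q$ and every $S$ that is balanced for $M(w)$.*

Both results are proved in the Appendix. If $0\in\Lambda$, then $w=0$ violates (iii). This is why we exclude counts with an integer mean.

A balanced set has rank at most $|S|-1$. It therefore violates (iii) automatically when all $\alpha_i\ge1$, which gives the following simplification.

**Corollary 1.** *If all $a_i\le-1/2$, condition (iii) holds if and only if $M(w)\sigma=0$ has no solution with $w\in\Lambda^q$, $\sigma\ge0$ and $\sigma\ne0$.*

## 3. When Propriety Can Be Decided

Fix $F$ and rational numbers $a<0$ and $b$. Take all $a_i=a$ and put $\alpha=-2a$. The *propriety problem* is to determine whether the posterior is proper, given rational matrices $\mathbf X,\mathbf Z_1,\dots,\mathbf Z_r$ as in Section 2. It is *decidable* if some algorithm always stops with the correct answer, with no restriction on running time.

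Our negative results use only the one-way designs of (1.1). In these, $\mathbf Z=\mathbf I_q\otimes\mathbf 1_J$ with $J\ge2$, the $q_i$ are equal, and $\mathbf X=\mathbf Z\mathbf B$ for a $q\times p$ matrix $\mathbf B$ of rank $p$. Let $t=\operatorname{rank}(\mathbf P\mathbf Z)=q-p$. Call such a design *safe* if

$$
N-p>q,\qquad q_i>q-t-2a,\qquad N+2ra+2b-p>0. \tag{3.1}
$$

By Theorem 1 of Hobert and Casella (1993), a safe design has a proper posterior when $F$ is normal.

We say that propriety is *undecidable in a fixed layout* if there is a computable sequence of safe one-way designs with the following two properties. The designs share $N$, $r$ and $\mathbf Z_1,\dots,\mathbf Z_r$, and differ only in their covariate matrices $\mathbf X_1,\mathbf X_2,\dots$. The posterior for $\mathbf X_e$ is improper exactly when the $e$th Turing machine halts.

**Theorem 2.** *Let $F$ have all moments finite and support $\{0,1,2,\dots\}-\lambda$, where $\lambda>0$ is rational and not an integer.*

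*(a) If $a\le-1/2$, the propriety problem is decidable.*

*(b) If $-1/2<a<0$, propriety is undecidable in a fixed layout. One may take $r=\lceil R/\alpha\rceil$, where $R=\max\{10,\lfloor\alpha/(1-\alpha)\rfloor+1\}$.*

The theorem covers centered Poisson and negative binomial effects. Twelve groups suffice when $a=-5/12$, and twenty when $a=-1/4$.

The threshold has an arithmetic explanation. For $a\le-1/2$, one null vector of $M(w)$ already destroys propriety. Its existence is a statement about addition and divisibility of integers, and such statements are decidable. For $a>-1/2$, impropriety can require several independent null vectors for the same $w$. That requirement can express multiplication.

The proof of part (b) uses the fact that the support has a least element. For a symmetric lattice the same threshold appears, with the rationals in place of the integers.

**Theorem 3.** *Let $F$ have all moments finite and support equal to the odd multiples of some $d>0$.*

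*(a) If $a\le-1/2$, the propriety problem is decidable.*

*(b) If $-1/2<a<0$, it is Turing equivalent to deciding whether a polynomial with integer coefficients has a rational zero. This remains true when the input is restricted to safe one-way designs.*

An example is the standard normal distribution rounded to the nearest odd multiple of $d$, however small $d$ is.

The next result removes the atoms and covers every negative rational exponent. It includes the standard diffuse prior and the flat prior $a=-1$.

**Theorem 4.** *For each rational $a<0$ there is a rational $\kappa\in(0,1)$ with the following property. Let $G_\kappa$ be the distribution of $\zeta-\frac12+\eta$, where $\zeta$ is Poisson with mean $\frac12$, and $\eta$ is independent of $\zeta$ with density proportional to $|\eta|^{\kappa-1}$ on $(-\frac12,\frac12)$. For every rational $b$ and every $\theta\in(0,1]$, propriety is undecidable in a fixed layout when*
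$$F=(1-\theta)N(0,1)+\theta G_\kappa .$$

This $F$ has mean zero, all moments and a density, and it is within $\theta$ of the normal in total variation. Its density is unbounded. Thus Rubio's (2014) domination assumption cannot be replaced by closeness in total variation.

Finite support restores decidability, but the problem remains hard.

**Proposition 2.** *Let $F$ have support $\{0,\dots,n\}-\lambda$, where $\lambda\in(0,n)$ is rational and not an integer. For all rational $a<0$ and $b$, the propriety problem is coNP-complete, even for $r=1$.*

These four results are proved in the Appendix. They also restrict what can be learned from simulation.

**Corollary 2.** *Consider the sequence of designs in Theorem 2(b) or Theorem 4.*

*(a) No randomized algorithm, including one that runs the Gibbs sampler for as long as it chooses, stops with the correct verdict with probability at least $2/3$ for every $\mathbf X_e$.*

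*(b) Every sufficient condition for propriety that an algorithm can verify misses infinitely many $e$ for which the posterior is proper.*

*Proof.* For (a), run the algorithm on longer and longer strings of coin flips, for more and more steps, until one verdict has accumulated probability greater than $1/2$. This deterministic search ends with the correct verdict, and so would solve the halting problem. If (b) failed, the machines that do not halt could be enumerated. □

## 4. A Detailed Example: Sixteen Observations

Arithmetic enters even on the decidable side of the threshold. Take the standard diffuse prior, $a=-1/2$ and $b=0$, and centered Poisson effects with $\lambda=1/2$. After rescaling, $\Lambda=\{-1,1,3,5,\dots\}$.

Use two groups of four classes, two observations per class, and two covariates. For an odd integer $D\ge3$, the covariate vectors are as follows.

| | class 1 | class 2 | class 3 | class 4 |
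|---|---|---|---|---|
| group 1 | $(-1,0)$ | $(1,0)$ | $(3,0)$ | $(-4,1)$ |
| group 2 | $(0,-1)$ | $(0,1)$ | $(0,3)$ | $(D,-4)$ |

Here $N=16$, $p=2$, $q=8$ and $t=6$, so (3.1) holds. With normal effects, the posterior is proper for every $D$.

**Corollary 3.** *With the Poisson effects, the posterior is proper if and only if $D$ is prime.*

*Proof.* By Corollary 1, it is improper exactly when $\sigma_iw_{ij}=x_{ij}'\beta$ holds for all $i,j$, for some $\beta$, some $w\in\Lambda^8$ and some nonzero $\sigma\ge0$. If either $\sigma_i$ vanishes, then $\beta=0$ and both vanish. So both must be positive.

The first three classes of group $i$ require $-c$, $c$ and $3c$ to lie in $\Lambda$, where $c=\beta_i/\sigma_i$. This holds only for $c=1$. The fourth classes then give
$$
w_{14}+4=\sigma_2/\sigma_1,\qquad w_{24}+4=D\sigma_1/\sigma_2 .
$$
These equations are solvable exactly when $D$ is a product of two odd integers, each at least 3. □

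For a large composite $D$, restrict $F$ to values below $\sqrt D-4$. No factorization is then available, and the same argument gives a proper posterior. All of the infinite mass therefore lies on states in which some $w_{ij}$ is at least $\sqrt D-4$. Exhibiting a value of $w$ that carries infinite mass amounts to finding a factor of $D$.

## 5. Conclusions

Normality does essential work in Hobert and Casella's theorem. With centered Poisson effects, an exact and checkable replacement exists precisely when $a\le-1/2$. No such criterion exists for any class of CIHM's that contains the models of Theorem 2(b) or Theorem 4. Sufficient conditions for such a class can always be enlarged, but Corollary 2 shows that they can never be completed.

The designs used to prove undecidability are very large and specially built, and the $\kappa$ of Theorem 4 is very small. The results limit general theorems and general diagnostics. They do not say that a typical application is hard to check. We do not know the smallest number of groups for which propriety is undecidable.

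## Appendix

Write $\mathbb N=\{0,1,\dots\}$, and let $\mathbb Z_{(2)}$ be the ring of rationals with odd denominator. Matrix norms are operator norms. The positive constants $c$ and $C$ may change from line to line. We use three published results.

**Fact 1** (Matiyasevich's nine unknowns theorem; see Jones 1982). There is an integer polynomial $f(e;\xi_1,\dots,\xi_9)$ such that the $e$th Turing machine halts if and only if $f(e;\cdot)$ has a zero in $\mathbb N^9$.

**Fact 2** (Lipshitz 1978; Bel'tyukov 1980). It is decidable whether a finite system of integer linear equations, linear inequalities and divisibility relations between unknowns has a solution in integers.

**Fact 3** (Robinson 1949). A rational number $x$ belongs to $\mathbb Z_{(2)}$ if and only if $7x^2+2$ is a sum of three rational squares.

### Proof of Proposition 1

Put $\nu=N-p+2b$ and integrate over $\beta$ and then $\sigma_\varepsilon^2$. If $\nu\le0$, the integral diverges, and (i) and (ii) cannot both hold. If $\nu>0$, then
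$$
m(\mathbf y)=C\,E\int\|\mathbf P\mathbf y-M(w)\sigma\|^{-\nu}\mu(d\sigma).
$$
The vector $\mathbf P\mathbf y$ is outside the column space of $\mathbf P\mathbf Z$. For $v$ in that space, $\|\mathbf P\mathbf y-v\|/(1+\|v\|)$ is therefore bounded away from zero and infinity. So we may replace the integrand by $(1+\|M(w)\sigma\|)^{-\nu}$.

If some $\alpha_i\le0$, the integral over the unit cube diverges. Otherwise $\mu$ is homogeneous of degree $A=\sum\alpha_i$, so that
$$
\mu\{\|M\sigma\|\le s\}=s^AV(M),\qquad 
\int(1+\|M\sigma\|)^{-\nu}\mu(d\sigma)=V(M)\int_0^\infty\frac{\nu s^A\,ds}{(1+s)^{\nu+1}}. \tag{A.1}
$$
We always have $V(M)>0$. The last integral is finite exactly when $\nu>A$, which is (ii). □

### A volume estimate

**Lemma 1.** *Let all $\alpha_i>0$, and put $Q=\{\sigma\in(0,\infty)^r:\|M\sigma\|\le1\}$.*

*(a) If some balanced $S$ has $\operatorname{rank}M_S\le\alpha(S)$, then $V(M)=\infty$. More precisely, for all large $T\in\{2,4,8,\dots\}$ there are disjoint sets $E_T\subset Q$ with $\mu(E_T)\ge c$, on which $cT\le\sigma_i\le CT$ for $i\in S$.*

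*(b) If no such $S$ exists and $M$ has integer entries, then for all $T\ge0$,*
$$
\mu\{\sigma\in Q:\|\sigma\|_\infty\ge T\}\le C(1+\|M\|)^C(1+T)^{-\delta},
$$
*where $C$ and $\delta>0$ depend only on $\alpha_1,\dots,\alpha_r$.*

*Proof.* (a) Take a strictly positive $z\in\ker M_S$. Let $O$ be a ball about $z$ in $\ker M_S$ on which $0.9z_i\le v_i\le1.1z_i$. Define $E_T$ by the conditions
$$
\sigma_S=Tv+v',\quad v\in O,\quad v'\perp\ker M_S,\quad\|v'\|\le\epsilon,\qquad 0<\sigma_i<\epsilon\ \ (i\notin S).
$$
For small fixed $\epsilon$ and large $T$, we have $E_T\subset Q$ and $0.8Tz_i\le\sigma_i\le1.2Tz_i$ for $i\in S$. The sets are thus disjoint, and
$$
\mu(E_T)\ge cT^{\dim\ker M_S+\alpha(S)-|S|}=cT^{\alpha(S)-\operatorname{rank}M_S}\ge c .
$$

(b) Let $2\delta$ be the smallest positive number of the form $j-\alpha(S)$, with $j$ an integer and $S\subset\{1,\dots,r\}$. Put $G=(2+\|M\|)^r$. The squares of the nonzero singular values of $M_S$ have a positive integer as their product. Each nonzero singular value is therefore at least $1/G$. Let $L$ be the least integer with $2^L\ge G(1+G\sqrt r)$.

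Set $I_0=(0,1]$ and $I_j=(2^{j-1},2^j]$ for $j\ge1$. Consider a box $I=I_{k_1}\times\dots\times I_{k_r}$ that meets $Q$. Put $K=\max k_i$ and $S_j=\{i:k_i\ge j\}$ for $1\le j\le K$. By extending bases from $S_K$ down to $S_1$, choose a set $W\subset S_1$ of independent columns with $|W\cap S_j|=\operatorname{rank}M_{S_j}$ for each $j$. If $K=0$, take $W$ empty.

When the coordinates outside $W$ are fixed, the section of $Q$ has diameter at most $2G$. For $i\in W$ we have $\sigma_i^{\alpha_i-1}\le C2^{k_i(\alpha_i-1)}$ on $I$. For $i\notin W$, the integral of $\sigma_i^{\alpha_i-1}$ over $I_{k_i}$ is at most $C2^{k_i\alpha_i}$. Hence
$$
\mu(Q\cap I)\le CG^r2^{\Phi},\qquad 
\Phi=\sum_ik_i\alpha_i-\sum_{i\in W}k_i=\sum_{j=1}^K\big[\alpha(S_j)-\operatorname{rank}M_{S_j}\big]. \tag{A.2}
$$

Call $j$ exceptional if $j\le L$ or if some $k_i$ lies in $[j-L,j-1]$. There are at most $(r+1)L$ exceptional values.

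Suppose that $j$ is not exceptional. Write $S=S_j$ and take $\sigma\in Q\cap I$. The coordinates outside $S$ are at most $2^{j-L-1}$, so
$$
\|M_S\sigma_S\|\le(1+G\sqrt r)\,2^{j-L-1}.
$$
It follows that $\sigma_S$ is within $2^{j-1}$ of $\ker M_S$. Its coordinates all exceed $2^{j-1}$, so the nearest point of the kernel is strictly positive. Thus $S$ is balanced, and the $j$th term in (A.2) is at most $-2\delta$.

Each exceptional term is at most $A=\sum\alpha_i$. Therefore $\Phi\le-2\delta K+(A+2\delta)(r+1)L$. Since $2^L\le CG^2$, we obtain $\mu(Q\cap I)\le CG^C2^{-2\delta K}$. At most $(K+1)^r$ boxes have a given $K$. Summing over the $K$ with $2^K\ge T$ proves (b). □

### Proof of Theorem 1

Assume (i) and (ii), and apply Proposition 1. Every $w\in\Lambda^q$ has positive probability, so Lemma 1(a) shows that (iii) is necessary.

There is a single constant $c_0>0$ such that $c_0M(w)$ has integer entries for all $w\in\Lambda^q$. Under (iii), Lemma 1(b) with $T=0$ and (A.1) give $V(M(w))\le C(1+\|w\|)^C$. This has finite expectation. □

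### Designs that encode a polynomial equation

We treat two cases together.

*Case 1:* $\Lambda=\mathbb N-\lambda$ as in Theorem 2. Put $\mathbb A=\mathbb N$.

*Case 2:* $\Lambda$ is the set of odd integers. Put $\mathbb A=\mathbb Z_{(2)}$.

Let $f(\xi)=\sum_{\gamma\in\Gamma}f_\gamma\xi^\gamma$ be an integer polynomial in $k$ unknowns, where $\Gamma=\{\gamma\in\mathbb N^k:|\gamma|\le\Delta\}$ and $\Delta\ge1$. Write $e_l\in\Gamma$ for the $l$th unit vector. Fix a rational $\alpha_0\in(0,1)$ and an integer $R\ge k+1$ with $R>\alpha_0/(1-\alpha_0)$. Put $r=\lceil R/\alpha_0\rceil$ and $H=r-R$. Then
$$
H\ge2,\qquad \alpha_0(r-1)<R\le\alpha_0r<R+1. \tag{A.3}
$$

*One group.* For $s\in\mathbb R$ and $m\in\mathbb R^\Gamma$, form the vector
$$
\begin{array}{ll}
\big(-\lambda s,\ (1-\lambda)s,\ (\ell-\lambda)s,\ (m_\gamma-\lambda s)_{\gamma\in\Gamma}\big)&\text{in Case 1},\\[2pt]
\big(s,\ (s+2m_\gamma)_{\gamma\in\Gamma}\big)&\text{in Case 2},
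\end{array}
$$
where $\ell>2\lambda$ is a fixed integer. Write each coordinate $n$ times, with $n\ge1$ to be chosen later, and call the resulting length $q_0$. These vectors form a subspace $\mathcal E\subset\mathbb R^{q_0}$ with linear coordinates $(s,m)$.

Call the elements of $\mathcal E\cap\Lambda^{q_0}$ *admissible*. They have the following property.

(∗) Every admissible $v$ has $s(v)\ne0$ and $m(v)/s(v)\in\mathbb A^\Gamma$. Every element of $\mathbb A^\Gamma$ arises in this way from an admissible $v$ with $s(v)>0$.

In Case 2, admissibility means that $s$ is odd and $m$ is integral, so (∗) is immediate. In Case 1, $s$ is a difference of two support points and hence an integer. It is nonzero because $0\notin\Lambda$. The inequality $-\lambda s\ge-\lambda$ gives $s\le1$, and $(\ell-\lambda)s\ge-\lambda$ gives $s>-1$. So admissibility means that $s=1$ and $m\in\mathbb N^\Gamma$, and (∗) follows.

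*Linking the groups.* Choose an $R\times H$ matrix $(c_{lh})$ of positive integers whose square submatrices are all nonsingular. An integer multiple of the Cauchy matrix $(1/(l+h))$ will do. Let $g$ be a power of two exceeding the absolute values of all its minors.

Give $\mathcal E^r$ the coordinates $(s_i,m_i)$, $1\le i\le r$. Let $U\subset\mathcal E^r$ be the subspace defined by the following equations, in which $h$ runs from $1$ to $H$:
$$
s_{H+l}=\sum_hc_{lh}s_h+\begin{cases}g\,m_{1,e_l}&(1\le l\le k),\\0&(k<l\le R),\end{cases} \tag{A.4}
$$
$$
m_{H+l,\gamma}=\sum_hc_{lh}m_{h,\gamma}+\begin{cases}g\,m_{1,\gamma+e_l}&(1\le l\le k,\ |\gamma|<\Delta),\\0&(k<l\le R,\ \gamma\in\Gamma),\end{cases} \tag{A.5}
$$
$$
m_{1,0}=s_1,\qquad\sum_\gamma f_\gamma m_{1,\gamma}=0. \tag{A.6}
$$

Let the columns of $\mathbf B$ be a rational basis of $U$. Take $q_i=q_0$, $q=rq_0$, $\mathbf Z=\mathbf I_q\otimes\mathbf 1_J$ and $\mathbf X=\mathbf Z\mathbf B$. This design is computable from $f$. Since $\mathbf Z/\sqrt J$ is an isometry,
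$$
\|M(w)\sigma\|=\sqrt J\,\operatorname{dist}\big((\sigma_1w_1,\dots,\sigma_rw_r),U\big)\qquad(\sigma\in\mathbb R^r). \tag{A.7}
$$
Also $q-t=p\le r(|\Gamma|+1)$. For any $\alpha=-2a>0$ and any $b$, the design is therefore safe as soon as
$$
q_0>r(|\Gamma|+1)+\alpha,\qquad J\ge2,\qquad (J-1)q>\alpha r-2b. \tag{A.8}
$$
These conditions hold for large $n$ and $J$, and they do not involve the coefficients of $f$.

**Lemma 2.** *(a) If $f$ has a zero in $\mathbb A^k$, there is a $w\in\Lambda^q$ for which $\{1,\dots,r\}$ is balanced and $\operatorname{rank}M(w)\le\alpha_0r$.*

*(b) If some $w\in\Lambda^q$ has a balanced set $S$ with $\operatorname{rank}M_S(w)\le\alpha_0|S|$, then $f$ has a zero in $\mathbb A^k$.*

*Proof.* First suppose that all the $w_i$ are admissible, and put $x_i=m(w_i)/s(w_i)\in\mathbb A^\Gamma$. Make the invertible change of variables $s_i=\sigma_is(w_i)$. By (A.7), $M(w)\sigma=0$ exactly when (A.4)-(A.6) hold with $m_i=s_ix_i$.

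Equation (A.4) becomes $s_{H+l}=\sum_hc'_{lh}s_h$, where $c'_{l1}=c_{l1}+gx_{1,e_l}$ for $l\le k$ and the other coefficients are unchanged. It defines a subspace $\mathcal C\subset\mathbb R^r$ of dimension $H$.

Because $\mathbb A\subset\mathbb Z_{(2)}$, each minor of $(c'_{lh})$ is congruent modulo $g\mathbb Z_{(2)}$ to the corresponding minor of $(c_{lh})$. By the choice of $g$, it is nonzero. Consequently
$$
\text{any $H$ of the coordinates $s_1,\dots,s_r$ are linearly independent on $\mathcal C$.} \tag{A.9}
$$

(a) Let $f(\xi)=0$ with $\xi\in\mathbb A^k$. By (∗), choose admissible $w_i$ with $s(w_i)>0$ and $x_{i,\gamma}=\xi^\gamma$ for all $i$. Each equation in (A.5) is then $\xi^\gamma$ times an equation in (A.4), and (A.6) holds. So the kernel corresponds to all of $\mathcal C$, and the rank is $R\le\alpha_0r$. Taking $s_2=\dots=s_H=1$ and $s_1>0$ small gives a strictly positive null vector.

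(b) Since $S$ is balanced and $U\subset\mathcal E^r$, each $w_i$ with $i\in S$ is admissible. Replace the other $w_i$ by admissible vectors, which leaves $M_S(w)$ unchanged.

The kernel of $M_S(w)$ corresponds to a nonzero subspace of $\mathcal C$ on which $j=r-|S|$ coordinates vanish. By (A.9), $j<H$ and this subspace has dimension at most $H-j$. Thus
$$
R=|S|-(H-j)\le\operatorname{rank}M_S(w)\le\alpha_0|S| .
$$
By (A.3), this forces $|S|=r$ and $\operatorname{rank}M(w)=R$. The kernel then has dimension $H$ and corresponds to all of $\mathcal C$. So (A.5) and (A.6) are identities in $s_1,\dots,s_H$, and we may compare coefficients.

Equation (A.5) with $l=R$ gives $x_h=x_r$ for every $h\le H$. Call this common vector $x$. Now let $l\le k$ and $|\gamma|<\Delta$. The coefficient of $s_2$ in (A.5) gives $x_{H+l,\gamma}=x_\gamma$. The coefficient of $s_1$ then gives
$$
(c_{l1}+gx_{e_l})\,x_\gamma=c_{l1}x_\gamma+gx_{\gamma+e_l},
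$$
that is, $x_{\gamma+e_l}=x_{e_l}x_\gamma$. The first equation in (A.6) gives $x_0=1$. By induction, $x_\gamma=\xi^\gamma$ with $\xi_l=x_{e_l}\in\mathbb A$. The second equation in (A.6) now says that $f(\xi)=0$. □

### Proof of Theorem 2

(a) Condition (ii) is a rational inequality, so it remains to test the condition in Corollary 1. Since $M(w)$ is rational, a nonzero null vector $\sigma\ge0$ can be taken to have integer coordinates. Put $m_{ij}=\sigma_i(w_{ij}+\lambda)$. Then (iii) fails exactly when the system
$$
\sum_i\mathbf P\mathbf Z_i(m_i-\lambda\sigma_i\mathbf 1)=0,\qquad \sigma_i\ge0,\qquad\sum_i\sigma_i\ge1,\qquad m_{ij}\ge0,\qquad\sigma_i\mid m_{ij}
$$
has an integer solution. Here $0\mid m$ means $m=0$. Fact 2 decides this.

(b) Use Case 1 with $\alpha_0=\alpha$, $k=9$ and the stated $R$. Apply the construction to the polynomials $f(e;\cdot)$ of Fact 1. One $\Delta$ serves for all $e$, and hence so does one choice of $n$ and $J$ satisfying (A.8). The designs are safe, so (i) and (ii) hold. By Theorem 1 and Lemma 2, the posterior is improper exactly when $f(e;\cdot)$ has a zero in $\mathbb N^9$. □

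### Proof of Theorem 3

Rescale so that $d=1$. Part (a) is proved as in Theorem 2, by writing $\sigma_iw_{ij}=\sigma_i+2m_{ij}$ with $m_{ij}\in\mathbb Z$ and $\sigma_i\mid m_{ij}$.

For (b), start with an integer polynomial. Replace each unknown by $v_0/(1+v_1^2+\dots+v_4^2)$, using new unknowns each time, and clear denominators to obtain $f$. The denominators never vanish on $\mathbb Q$, and by the four squares theorem they take every positive integer value on $\mathbb Z^4$. So the original polynomial has a rational zero exactly when $f$ has a zero over $\mathbb Z_{(2)}$. Case 2 with $\alpha_0=\alpha$ gives a safe design which, by Theorem 1 and Lemma 2, has an improper posterior exactly in that event.

Conversely, take any design and fix $S$. Multiplying $w$ by a positive odd integer changes neither balance nor rank. Thus $S$ violates (iii) for some $w\in\Lambda^q$ exactly when it does so for some $w$ with $w_{ij}=1+2x_{ij}$ and $x_{ij}\in\mathbb Z_{(2)}$. This is expressed by the following polynomial equations in rational unknowns:

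- each $7x_{ij}^2+2$ is a sum of three squares (Fact 3);
- $M_S(w)z=0$, where each $z_i$ is one plus a sum of four squares;
- all minors of $M_S(w)$ of order $\lfloor\alpha|S|\rfloor+1$ vanish.

Summing squares combines these into one equation. There are finitely many $S$, so an oracle for rational solvability decides (iii). □

### Proof of Theorem 4

Choose a rational $\alpha_0$ with $0<\alpha_0<\min(\alpha,1)$. Apply Case 1 of the construction, with $\lambda=\frac12$, to the polynomials of Fact 1. This fixes $r$ and $\Gamma$. In this proof $\Lambda=\mathbb N-\frac12$ is the set of singularities of the density of $F$.

Let $\mu_0$ be the measure $\mu$ with all exponents $\alpha_i$ replaced by $\alpha_0$, and let $\delta$ be its constant in Lemma 1(b). This $\delta$ does not depend on $n$ or $J$. Choose $\epsilon\in(0,1)$ and then $n$ so that
$$
\epsilon\alpha r<\delta(1-\epsilon),\qquad \epsilon(n-1)>\alpha r, \tag{A.10}
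$$
and so that the first inequality in (A.8) holds. Put $\kappa=(\alpha-\alpha_0)/q_0\in(0,1)$, which depends only on $a$. Then
$$
\mu_0(d\sigma)=\prod_i\sigma_i^{-\kappa q_0}\,\mu(d\sigma),\qquad \kappa q=(\alpha-\alpha_0)r. \tag{A.11}
$$
Finally choose $J$ to satisfy the rest of (A.8). By Proposition 1, it suffices to show that
$$
E\,V(M(w))=\int\Pr\{\|M(w)\sigma\|\le1\}\,\mu(d\sigma) \tag{A.12}
$$
is infinite exactly when $f=f(e;\cdot)$ has a zero in $\mathbb N^9$.

Let $\varphi$ be the density of $F$, and put $\rho(v)=\operatorname{dist}(v,\Lambda)$. The definition of $F$ gives
$$
\varphi(v)\le Ce^{-|v|}\rho(v)^{\kappa-1},\qquad \varphi(v)\le C/\rho(v). \tag{A.13}
$$
Near each $x\in\Lambda$ we also have $\varphi(v)\ge c_x|v-x|^{\kappa-1}$ with $c_x>0$.

*Suppose that $f$ has a zero.* Take $w^\circ$ from Lemma 2(a), and take the sets $E_T$ of Lemma 1(a) for $M(w^\circ)$ and $\mu_0$. All coordinates are of order $T$ on $E_T$, so (A.11) gives $\mu(E_T)\ge cT^{\kappa q}$.

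The event $\|w-w^\circ\|_\infty\le1/T$ has probability at least $cT^{-\kappa q}$. On this event, $\|M(w)\sigma\|\le C_1$ for all $\sigma\in E_T$, with $C_1$ independent of $T$. Summing over $T$ gives $E\,\mu\{\|M(w)\sigma\|\le C_1\}=\infty$. By homogeneity, (A.12) is infinite.

*Suppose that $f$ has no zero.* Bounded sets have finite $\mu$-measure. It is therefore enough to sum the contributions to (A.12) of the shells $T\le\|\sigma\|_\infty<2T$, over powers of two with $T^\epsilon\ge2$. We split the event $\|M(w)\sigma\|\le1$ into two parts.

In the first part, $\sigma_i\rho(w_{ij})>T^\epsilon$ for some $i,j$. There are $n-1$ other coordinates of group $i$ that agree with the $j$th on $U$. By (A.7) and $J\ge2$, the corresponding entries of $w_i$ must all lie within $1/\sigma_i$ of $w_{ij}$. On this interval $\rho\ge T^\epsilon/(2\sigma_i)$, so by (A.13) the interval has probability at most $CT^{-\epsilon}$. The entries are independent, and the shell has measure at most $CT^{\alpha r}$. This part therefore contributes at most
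$$
CT^{\alpha r-\epsilon(n-1)}. \tag{A.14}
$$

In the second part, $\sigma_i\rho(w_{ij})\le T^\epsilon$ for all $i,j$. Let $x\in\Lambda^q$ be a point nearest to $w$. Then $\|M(x)\sigma\|\le CT^\epsilon$. Since $|x_{ij}|\le|w_{ij}|+\frac12$, (A.13) shows that the probability of this part with a given $x$ is at most
$$
Ce^{-\|x\|_1}\prod_i(T^\epsilon/\sigma_i)^{\kappa q_0}.
$$
By (A.11), the contribution of the second part is at most
$$
CT^{\epsilon\kappa q}\sum_{x\in\Lambda^q}e^{-\|x\|_1}\,\mu_0\{\|M(x)\sigma\|\le CT^\epsilon,\ \|\sigma\|_\infty\ge T\}.
$$
By Lemma 2(b), Lemma 1(b) applies with the measure $\mu_0$ to a fixed multiple of every $M(x)$. After rescaling $\sigma$ by a constant multiple of $T^\epsilon$, it bounds the measure in this sum by
$$
C(1+\|x\|)^C\,T^{\epsilon\alpha_0r-\delta(1-\epsilon)}.
$$
The sum over $x$ converges. The second part thus contributes at most
$$
CT^{\epsilon\alpha r-\delta(1-\epsilon)}. \tag{A.15}
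$$
By (A.10), the exponents in (A.14) and (A.15) are negative. Hence (A.12) is finite. □

### Proof of Proposition 2

Condition (ii) can be checked directly. A pair $(w,S)$ violating (iii) has polynomial size, and it can be verified by linear programming and a rank computation. So the problem is in coNP.

For hardness we use the NP-complete subset sum problem: given positive integers $c_0,\dots,c_k$, is $\sum_{l\ge1}c_lm_l=c_0$ for some $m\in\{0,1\}^k$? Let $U$ be the space of vectors
$$
\big(((j-\lambda)s)_{0\le j\le n},\ (m_l-\lambda s)_{1\le l\le k},\ (s-m_l-\lambda s)_{1\le l\le k}\big)\quad\text{with}\quad\sum_{l\ge1}c_lm_l=c_0s .
$$
Form the one-way design with $r=1$ whose matrix $\mathbf B$ has a basis of $U$ as its columns. Take $J\ge2$ large enough for (ii). By Theorem 1, the posterior is improper exactly when $U$ contains some $w\in\Lambda^q$.

A solution of the subset sum problem gives such a $w$ with $s=1$. Conversely, any such $w$ has $s\ne0$ and $s\Lambda\subset\Lambda$. As $\Lambda$ is finite, $s=\pm1$ and $s\Lambda=\Lambda$. Replacing $w$ by $sw$, we may assume that $s=1$. Then $m_l$ and $1-m_l$ are both nonnegative integers, so $m$ solves the subset sum problem. □
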